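# A sharp mixing threshold for inference on diurnal variation in spot correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for diurnal variation in spot correlation rest on a root-$T$ functional central limit theorem, which has been derived for mixing coefficients $\alpha_s$ that decay faster than $s^{-3}$. We determine how far this condition can be relaxed when correlation is the product of a positive periodic curve and a function of a stationary Markov process that satisfies a minorization condition. The threshold is $\sum_s \alpha_s/(s\log s)<\infty$, so decay at rate $(\log\log s)^{-b}$ is enough if and only if $b>1$. If the series converges, a logarithmic moment exists, and the infill error is negligible, a recursively clipped estimator with a sufficiently large tuning constant is root-$T$ consistent and asymptotically Gaussian. It also yields a feasible test. For every decay rate that makes the series diverge, we construct a bounded correlation process that defeats all root-$T$ procedures, even if its law is known and its path is observed.

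## 1 Introduction

Equities co-move less in the morning than in the afternoon (e.g., Allez and Bouchaud, 2011). To distinguish this regularity from chance, Christensen, Hounyo, and Liu (2026), henceforth CHL, write the spot correlation as
$$\rho_t=\rho_{sc,t}\,k_{u,t},\tag{1}$$
where $\rho_{sc}$ is driven by a stationary Markov process and $k_u$ is deterministic and repeats daily. They average local covariance estimates over $T$ days and test whether the implied correlation curve is flat.

Such a test must restrict the memory of $\rho_{sc}$, because a stationary process can imitate a daily pattern for a long time. Building on Andersen, Su, Todorov, and Zhang (2024), CHL obtain a functional central limit theorem (CLT) for mixing coefficients $\alpha_s=O(s^{-q})$ with $q>3$. Their critical values require $q>4$. Guo, Jiang, and Liu (2026) average local correlations instead, also with $q>3$.

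General limit theory leaves some room for improvement. Averages of bounded random curves obey a CLT if $\sum_s\alpha_s<\infty$ (Merlevède, Peligrad, and Utev, 1997). This is essentially the limit for averages, even of Markov chains (Davydov, 1973; Doukhan, Massart, and Rio, 1994). Peligrad and Wu (2010) prove a CLT for Fourier transforms without any mixing rate, but it holds at almost every frequency, and the daily frequency can be an exception. These results do not say when the diurnal curve itself stops being estimable at rate $\sqrt T$.

In this paper, we show that the dividing line is
$$\sum_{s\ge2}\frac{\alpha_s}{s\log s}<\infty.\tag{2}$$
This admits every polynomial and every logarithmic rate of decay. It admits $(\log\log s)^{-b}$ exactly when $b>1$.

Our lower bound is an example. For any rate of decay that violates (2), we construct one continuous process $\rho_{sc}$, with values in $[0.38,0.65]$ and an infinite-dimensional Markov state, for which every diurnal sinusoid $\epsilon\cos 2\pi t$ in $\log k_u$ with $\epsilon=O(T^{-1/2})$ is asymptotically invisible. The process contains rare oscillating episodes of many different lengths. Together, they conceal the curve as Gaussian noise of unbounded long-run variance would.

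Our upper bound shows that no worse example exists. It assumes a minorization condition on the state, a positive curve, a logarithmic moment, a negligible infill error, and a sufficiently large tuning constant. The estimator adds up daily curves in blocks of doubling length and clips each partial sum. Clipping ordinarily causes a bias. Here it causes none, since a stationary process favors no time of day. No symmetry of the distribution of $\rho_{sc}$ is needed.

The estimator combines the clipping of Huber (1964) with a recursion reminiscent of Rousseeuw and Bassett (1990) and the averaging over shifts of Coifman and Donoho (1995). The episodes are modeled on infinite source Poisson processes (e.g., Mikosch, Resnick, Rootzén, and Stegeman, 2002), with amplitudes suggested by sparse detection theory (e.g., Donoho and Jin, 2004). To our knowledge, the threshold (2) is new.

Section 2 lists the assumptions. Section 3 shows that averaging fails and introduces the estimator, which Section 4 turns into a test. Section 5 contains the lower bound, and Section 6 concludes. Proofs are in the Appendix.

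## 2 Theoretical setup

A bivariate Itô semimartingale of log-prices $(X,Y)$ is recorded $n$ times per day on $[0,T]$, where $T$ is an integer. Limits are taken as $T\to\infty$, with $n$ depending on $T$. We impose three conditions on the spot correlation.

**Assumption (C).** Equation (1) holds. The function $k_u$ is positive and one-periodic, with $\int_0^1(\log k_{u,t})^2dt<\infty$. The process $\rho_{sc}$ is càdlàg, with $E(\log|\rho_{sc,0}|)^2<\infty$.

The correlation is thus allowed to change sign and to have mean zero.

**Assumption (M).** $\rho_{sc,t}$ is a fixed measurable function of $M_t$, where $M$ is a stationary Markov process on a standard Borel space, and
$$\alpha_s=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(M_u,u\le t),\ B\in\sigma(M_u,u\ge t+s),\ t\geq 0\big\}\to0.$$
Moreover, for some integer $d\ge1$, the law of $(M_0,M_d)$ dominates a nonzero product measure.

The first part is Assumption (C5) of CHL without a rate. We do not let the function depend on the time of day, since it could then absorb $k_u$. The second part is the minorization condition, which CHL do not impose. It holds whenever the chain $(M_i)_{i\in\mathbb N}$ is irreducible (Meyn and Tweedie, 2009, Theorem 5.2.2).

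We set $y_t=\log|\rho_t|$ and $y^0_t=\log|\rho_{sc,t}|$.

**Assumption (I).** The returns deliver an estimator $\hat y$ such that $\int_0^T(\hat y_t-y_t)^2dt\overset p\longrightarrow0$.

Prices enter only through Assumption (I), so volatility need not be stationary. For a sufficient condition, suppose that prices, volatilities, and correlation are Itô semimartingales with finite-activity jumps and the moment bounds of Guo, Jiang, and Liu (2026, Assumptions 2.1–2.4), and that the spot variances are bounded away from zero. By their Proposition 3.2, the truncated realized correlation $\hat\rho$ on blocks of $k_n$ returns satisfies
$$\sup_iE\int_{i-1}^i(\hat\rho_t-\rho_t)^2dt\le C(k_n^{-1}+k_n/n).$$
If $|\rho|$ is bounded away from zero, Assumption (I) follows with $k_n\asymp\sqrt n$, $\hat y=\log(|\hat\rho|\vee1/\log n)$, and $T=O(n^c)$ for $c<1/2$. This range is narrower than those in both earlier papers. Without the bound on $|\rho|$, it suffices to let the floor tend to zero quickly with $T$ and then take $n$ large enough. Our lower bound holds for every $n$.

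Let $\mathbb H$ be the Hilbert space of one-periodic functions that are square integrable and integrate to zero on $[0,1]$. We denote its norm by $\|\cdot\|$. The parameter of interest is
$$\theta=\log k_u-\int_0^1\log k_{u,t}\,dt\in\mathbb H,$$
which determines $k_u$ up to its unidentified scale. The null hypothesis of no diurnal variation is $\mathcal H_0:\theta=0$.

## 3 Diurnal correlation estimator

We first explain why a new estimator is needed. Write $\bar\rho_T(\tau)=T^{-1}\sum_{t=1}^T\rho_{t-1+\tau}$. With constant volatility and no infill error, the test statistics of CHL and of Guo, Jiang, and Liu (2026) both reduce to
$$\mathcal N=T\,\Big\|\bar\rho_T\Big/\int_0^1\bar\rho_T(\tau)d\tau-1\Big\|^2.$$

**Proposition 3.1.** *For every $q\in(0,1)$, there is a process $\rho_{sc}$ with values in $[1/4,3/4]$ that satisfies Assumptions (C) and (M) with $\alpha_s=O(s^{-q})$, and for which $\mathcal N\overset p\longrightarrow\infty$ when $k_u\equiv1$.*

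In this example, a single long spell dominates the average. To limit the influence of such spells, define $\psi:\mathbb H\to\mathbb H$ by
$$\psi(x)=x\quad\text{if }\|x\|\le1,\qquad \psi(x)=\Big(2-\frac1{\|x\|}\Big)\frac{x}{\|x\|}\quad\text{otherwise}.$$
This map is bounded by two, is 1-Lipschitz, and has a Lipschitz derivative. Given a tuning constant $K\ge1$, we put $\psi_l(x)=r_l\psi(x/r_l)$, where
$$r_0=\sqrt K\qquad\text{and}\qquad r_l=K\sqrt{2^l\log(l+2)},\quad l\ge1.$$

For any locally square integrable path $y$ and real $t$, let $Z(t;y)\in\mathbb H$ be the periodic function that equals $y_s-\int_t^{t+1}y_vdv$ for $s\in[t,t+1)$. Suppressing $y$, we define
$$U_0(t)=Z(t),\qquad S_l(t)=\int_0^1\psi_l\big(U_l(t+u)\big)du,\qquad U_{l+1}(t)=S_l(t)+S_l(t+2^l).\tag{3}$$
The integral averages over the time of day at which a block starts. It is this step that removes the bias.

Let $L$ be the largest integer with $2^L+L+1\le T$, and set $N=2^L$. Then $T/3\le N\le T$ for large $T$. Our replacement for the sum of $N$ daily curves is
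$$\Psi(y)=S_L(0;y).$$

We also record how much of the sample is clipped. Under an auxiliary probability $P_*$, let $u_l$ be uniform on $[0,1]$ and $\beta_l$ uniform on $\{0,1\}$, all independent. The times
$$t_L=u_L,\qquad t_l=t_{l+1}+2^l\beta_l+u_l,\quad l=L-1,\dots,0,$$
describe a random descent through the recursion (3). The clipped fraction is
$$Q(y)=P_*\big(\|U_l(t_l;y)\|>r_l\text{ for some }0\le l\le L\big).$$

Fix a countable dense subset of $\mathbb H$, and let $\Theta$ consist of its elements $\vartheta$ with $Q(\hat y-\vartheta)\le1/8$. The estimator $\hat\theta$ is the first element of $\Theta$ for which
$$\|\Psi(\hat y-\hat\theta)\|\le\inf_{\vartheta\in\Theta}\|\Psi(\hat y-\vartheta)\|+1.$$
If $\Theta$ is empty, we set $\hat\theta=0$.

**Theorem 3.1.** *Suppose that Assumptions (C), (M), and (I) and condition (2) hold. The curve $k_u$ may depend on $T$.*

*(a) There is a constant $K_0$, depending only on the law of $(M,\rho_{sc})$, such that for every fixed $K\ge K_0$,*
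$$N^{-1/2}\,\Psi(\hat y-\theta)\overset d\longrightarrow\mathcal W\qquad\text{and}\qquad\sqrt N(\hat\theta-\theta)\overset d\longrightarrow\mathcal J^{-1}\mathcal W$$
*in $\mathbb H$. Here, $\mathcal W$ is a mean zero Gaussian element and $\mathcal J$ is a linear operator within distance $1/10$ of the identity.*

*(b) If instead $K=K_T\to\infty$, however slowly, then $\|\hat\theta-\theta\|=O_p(K_T/\sqrt T)$.*

The estimator does not use the state $M$ or its mixing rate. Part (b) dispenses with $K_0$ as well, at an arbitrarily small cost in the rate.

The origin of (2) can be seen from the thresholds $r_l$. They grow as in the law of the iterated logarithm, which is just fast enough to leave most of the sample unclipped at all levels. A spell of length $\lambda$ then moves $\Psi$ by at most a multiple of $\sqrt{\lambda\log\log\lambda}$. The variance per day is therefore finite if the cycles between regenerations of $M$ have lengths with a finite $\lambda\log\log\lambda$ moment. Condition (2) supplies this moment.

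## 4 Testing procedure

We obtain critical values by subsampling. Fix a significance level $\gamma\in(0,1)$, and set $L'=\lfloor L/2\rfloor$. Let $\hat c$ be the empirical $(1-\gamma)$-quantile of
$$2^{-L'/2}\,\|S_{L'}(j;\hat y-\hat\theta)\|,\qquad j=1,\dots,N/2.$$
We reject $\mathcal H_0$ if
$$Q(\hat y)>1/8\qquad\text{or}\qquad N^{-1/2}\|\Psi(\hat y)\|>\hat c.$$

**Theorem 4.1.** *Suppose that the assumptions of Theorem 3.1(a) hold.*

*(a) If $\theta=0$ and $\mathcal W$ is not identically zero, the rejection probability tends to $\gamma$.*

*(b) If $\sqrt T\|\theta\|\to\infty$, the rejection probability tends to one.*

The test thus retains the root-$T$ resolution of the CHL procedure throughout the range (2).

## 5 Lower bound

### 5.1 Construction

Let $(a_s)$ be nonincreasing, with $1/s\le a_s\le1$ and $a_s\to0$. The bound $1/s$ is a convenience that absorbs exponentially decaying terms. Suppose that
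$$\sum_{s\ge2}\frac{a_s}{s\log s}=\infty.\tag{4}$$
For $j\ge1$, let $b_j$ be the value of $a_s$ at $s=2^{2^{j+1}}$. Then $\sum_jb_j=\infty$ by condensation. For $2^j\le l<2^{j+1}$, we set
$$\omega_l=2^{-j}(b_j-b_{j+1})\qquad\text{and}\qquad\kappa_l=\sqrt j/2.$$
It follows that
$$\omega_l\le\frac2l,\qquad e^{\kappa_l^2}\le\sqrt l,\qquad\sum_l\omega_l\le1,\qquad\sum_l\omega_l\kappa_l^2=\frac14\sum_jb_j=\infty.\tag{5}$$
We can therefore split $\{2,3,\dots\}$ into consecutive finite sets $\Lambda_1,\Lambda_2,\dots$ with
$$V_i\equiv\frac12\sum_{l\in\Lambda_i}\omega_l\kappa_l^2\ge i^44^i.$$

An *episode* of level $l$ that starts at time $u$ is one of the two functions
$$f(t)=\pm\kappa_l\,2^{(1-l)/2}\cos\big(2\pi(t-u)\big)\mathbf 1_{[u,u+2^l]}(t).$$
Its $L^2(\mathbb R)$ norm is $\kappa_l$. Episodes of level $l$ start at the points of a Poisson process with rate $\omega_l2^{-l}$ and carry independent fair signs. Different levels are independent. Let $H^i$ be the sum of all episodes with levels in $\Lambda_i$. With independent two-sided Brownian motions $B^0,B^1,\dots$, we define
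$$d\eta^i_t=H^i_tdt+dB^i_t\qquad\text{and}\qquad G^i_t=\int_{t-1}^t\big(2\cos(2\pi(t-s))-2\big)d\eta_s^i.$$
Let $\xi$ be the stationary solution of $d\xi_t=-4\tan(\xi_t)dt+dB^0_t$ on $(-\pi/2,\pi/2)$. The stochastic correlation is
$$\rho_{sc,t}=\frac12e^{\Upsilon_t/10},\qquad\Upsilon_t=\xi_t+\sum_{i\ge1}2^{-i}\sin(G_t^i/i).\tag{6}$$
It is a continuous Itô process with values in $[0.38,0.65]$.

For the diurnal curve, we take $k_{u,t}=\exp(\epsilon\cos2\pi t)$ with $|\epsilon|\le1/4$. The prices have unit volatility, no drift, and no jumps. Their Brownian drivers are independent of $\rho_{sc}$. We write $P_\epsilon^T$ for the law of the entire path of $(\rho,X,Y)$ on $[0,T]$, and $\operatorname{TV}$ for the total variation distance.

### 5.2 The threshold

**Theorem 5.1.** *Under (4), the process (6) satisfies Assumptions (C) and (M) with $\alpha_s=O(a_s)$. Moreover:*

*(a) For every $c>0$,*
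$$\sup_{|\epsilon-\epsilon'|\le c/\sqrt T}\operatorname{TV}(P^T_\epsilon,P^T_{\epsilon'})\to0.$$

*(b) There is a sequence $c_T\to\infty$ such that, for every sequence of tests of $\epsilon=0$ against $\epsilon=c_T/\sqrt T$, power minus size tends to zero.*

*(c) For every sequence of estimators $\hat\epsilon_T$ and Lebesgue-almost every $\epsilon$,*
$$\liminf_{T\to\infty}P_\epsilon^T\big(\sqrt T|\hat\epsilon_T-\epsilon|\le c\big)=0\qquad\text{for all }c>0.$$

The law of $\rho_{sc}$ does not change with $T$, and the procedures may use it. After $k_u$ is normalized to integrate to one, the example meets the model assumptions of CHL apart from the mixing rate. Its natural state is infinite-dimensional. Since their Assumption (C5) places no regularity on the state, a Borel isomorphism can be used to make it real-valued.

In the example, $\rho$ is $1/2$-Hölder in mean square, so Assumption (I) holds for $T=o(\sqrt n)$. Theorems 3.1 and 5.1 therefore give the following.

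**Corollary 5.1.** *Let $(a_s)$ be nonincreasing, with $1/s\le a_s\le1$ and $a_s\to0$. The following are equivalent:*

*(i) $\sum_{s\ge2}a_s/(s\log s)<\infty$.*

*(ii) For each $\rho_{sc}$ that satisfies Assumption (M) with $\alpha_s=O(a_s)$, there is an estimator of $\theta$ that is root-$T$ consistent whenever Assumptions (C) and (I) hold.*

## 6 Conclusion

We locate the point at which memory in a Markov correlation process rules out root-$T$ inference on the diurnal curve. Averaging across days can fail at every polynomial mixing rate slower than $s^{-1}$. Under our assumptions, the curve remains estimable at the usual speed down to $(\log\log s)^{-b}$ for any $b>1$. At $b=1$, there is a process for which no method succeeds.

We have not studied finite sample behavior or a data-driven choice of $K$. We also leave open whether the minorization condition can be removed and whether the permitted growth of $T$ relative to $n$ can be increased.

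## Appendix A: Proofs

The constant $C$ may change from line to line. It does not depend on $T$ or, in Lemmas A.1–A.4, on $K$. We write
$$\ell(x)=\log\log(x+e^e)\qquad\text{and}\qquad w_K(x)=\min\big\{\sqrt K\,x,\ K\sqrt{x\ell(x)}\big\}.$$

**Proof of Proposition 3.1.** Let spells start at the points of a unit-rate Poisson process. Give them independent lengths with tail $x^{-1-q}$, $x\ge1$, and independent phases that are uniform on $[0,2\pi)$. If the longest spell covering $t$ has start $u$ and phase $\varphi$, set
$$\rho_{sc,t}=\tfrac12+\tfrac14\cos\big(2\pi(t-u)+\varphi\big).$$
If no spell covers $t$, set $\rho_{sc,t}=1/2$.

The ages, lengths, and phases of the current spells form a stationary Markov state. For $s\geq1$, the number of spells that cover both $0$ and $s$ is Poisson with mean $s^{-q}/q$. Conditionally on there being none, the states before $0$ and after $s$ are independent. This gives both the mixing rate and the minorization.

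The first Fourier coefficient of $\bar\rho_T$ is $F_T/T$, where $F_T=\int_0^Te^{2\pi\mathrm it}\rho_{sc,t}dt$. The longest spell that starts in $[0,T]$ has a uniform starting point and a length $D$ of exact order $T^{1/(1+q)}$ in probability. With probability tending to one, it ends before $T$ and meets no spell that started before zero. It then contributes $De^{\mathrm i(2\pi u-\varphi)}/8+O(1)$ to $F_T$, and the rest of $F_T$ does not involve its phase $\varphi$. Given everything but $\varphi$, the probability of $|F_T|\le c\sqrt T$ is thus at most $C(c\sqrt T+1)/D$. This tends to zero in probability. ∎

### A.1 Auxiliary lemmas for the estimator

By induction, $U_l(t;y)$ depends only on the restriction of $y$ to $[t,t+2^l+l]$. Also, $0\le t_0-t_l\le2^l+l$.

Under $P_*$, the time $t_m$ is the sum of a uniform element of $\{0,2^m,\dots,N-2^m\}$ and $L-m+1$ independent uniform variables on $[0,1]$. Denote its density by $2^{m-L}p_m$. For every interval $I$ and fixed $m$,
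$$p_0\le1,\qquad\int_Ip_m\le2^{-m}|I|+1,\qquad\sup_{L+1\le t\le N}|p_m(t)-2^{-m}|\to0.\tag{A.1}$$
The first bound holds because $t_0$ is uniform modulo one. The second follows by counting lattice points. For the third, note that on $[L+1,N]$, $p_m$ is the density of the sum of the uniform variables modulo $2^m$. Its Fourier series converges uniformly to $2^{-m}$.

Let $\Psi^m(y)=\int U_m(t;y)p_m(t)dt$. This is the statistic obtained by omitting the clipping at levels $m,\dots,L$. For two paths, let $\mathcal C_m(y,y')$ be the event, under $P_*$, that $\|U_l(t_l;y)\|\vee\|U_l(t_l;y')\|>r_l$ for some $m\le l\le L$.

**Lemma A.1.** *Let $y,y'$ be two paths and $e(t)=\|Z(t;y)-Z(t;y')\|$.*

*(a) We have $\|U_l(t_l;y)-U_l(t_l;y')\|\le2^lE_*[e(t_0)\mid t_l]$ and*
$$\|\Psi(y)-\Psi(y')\|\le NE_*e(t_0)\le\int_0^{N+L}e(t)dt.$$

*(b) For $0\le m\le L$,*
$$\|\Psi(y)-\Psi(y')-\Psi^m(y)+\Psi^m(y')\|\le2NE_*\big[e(t_0)\mathbf 1_{\mathcal C_m(y,y')}\big].$$
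*In the bound for $\Psi$ in (a), and in (b) if $m\ge1$, $e$ can be replaced by $e\wedge4\sqrt K$.*

*(c) If $y=y'$ outside an interval of length $\lambda\ge1$, then for all $t$ and $l\ge0$, replacing $y$ by $y'$ changes $S_l(t)$ and $U_{l+1}(t)$ by at most $Cw_K(\lambda)$ in norm.*

*(d) $ES_l(t;y^0)=0$ for all $t$ and $l\ge0$.*

**Proof.** The recursion (3) reads
$$U_l(t_l)=2E_*\big[\psi_{l-1}(U_{l-1}(t_{l-1}))\mid t_l\big],\qquad\Psi=E_*\psi_L(U_L(t_L)).$$
Put $\delta_l=\psi_l(U_l(t_l;y))-\psi_l(U_l(t_l;y'))$. Then $\|\delta_0\|\le e(t_0)\wedge4\sqrt K$ and $\|\delta_l\|\le2E_*[\|\delta_{l-1}\|\mid t_l]$. Together with (A.1), this proves (a).

For (b), put $\bar\delta_l=2^{l-m}E_*[U_m(t_m;y)-U_m(t_m;y')\mid t_l]$ for $l\ge m$. Both $\delta_l$ and $\bar\delta_l$ have norm at most $2^lE_*[e(t_0)\mid t_l]$, where $e$ can be truncated if $m\geq1$. We use this bound when either path is clipped at $(l,t_l)$. Otherwise, $\delta_l-\bar\delta_l$ equals zero for $l=m$ and $2E_*[\delta_{l-1}-\bar\delta_{l-1}\mid t_l]$ for $l>m$. Induction gives
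$$\|\delta_l-\bar\delta_l\|\le2^{l+1}E_*\big[e(t_0)\mathbf 1\{\text{either path is clipped at a level in }[m,l]\}\mid t_l\big].$$
Take $l=L$ and integrate.

For (c), by translation it suffices to treat $S_L(0)$ for arbitrary $L$. Part (a) gives the bound $4\sqrt K(\lambda+1)$. Next, choose $m$ with $2^{m-1}\le\lambda<2^m$. If $L\le m$, the change is at most $4r_m$. If $L>m$, it is at most $2^{L-m}E_*\|\delta_m\|$. Here $\|\delta_m\|\le4r_m$, and $\delta_m=0$ unless $t_m$ lies in a fixed interval of length $3\cdot2^m$. By (A.1), the change is at most $16r_m\le CK\sqrt{\lambda\ell(\lambda)}$.

For (d), let $\mathsf T_uf=f(\cdot-u)$. This isometry of $\mathbb H$ commutes with $\psi_l$, so $U_l(t+u;y)=\mathsf T_uU_l(t;y_{\cdot+u})$. By stationarity,
$$ES_l(t;y^0)=\int_0^1\mathsf T_uf\,du,\qquad f=E\psi_l(U_l(t;y^0)).$$
The integral is zero for every $f\in\mathbb H$. ∎

The next lemma uses the splitting of Nummelin (1978). The link between strong mixing and regeneration times goes back to Bolthausen (1982). For the use of couplings to control martingale differences, see Chazottes, Collet, Külske, and Redig (2007). We extend $M$ to negative times.

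**Lemma A.2.** *Suppose that Assumptions (C) and (M) and condition (2) hold. On an extension of the probability space, there are a filtration $(\mathcal G_i)_{i\in\mathbb Z}$, paths $y^{(i)}$, and variables $\lambda_i\in\{0\}\cup[2,\infty)$. They are jointly stationary and ergodic with $y^0$ under time shifts by $d$. With $E_i=E[\,\cdot\mid\mathcal G_i]$, they satisfy:*

*(a) $y^{(i)}=y^0$ outside an interval of length $\lambda_i$ that starts at $d(i-1)$.*

*(b) If $F$ is a bounded, real- or $\mathbb H$-valued function of a bounded stretch of the path, then $D_i=E_i[F(y^0)-F(y^{(i)})]$ are martingale differences and $F(y^0)-EF(y^0)=\sum_iD_i$.*

*(c) $E[\lambda_0\ell(\lambda_0)]<\infty$.*

**Proof.** Let $\mu\otimes\nu$ be the product measure in Assumption (M), with $\nu$ a probability. Let $g\le1$ be its density relative to the law of $(M_0,M_d)$. Given $M$, mark the integers independently, marking $i$ with probability $g(M_{d(i-1)},M_{di})$. Given that $i$ is marked, $M_{di}$ has law $\nu$ and is independent of the earlier marks and of $(M_{dj})_{j<i}$.

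The marks are stationary, with some intensity $\bar p>0$, and their mixing coefficient at lag $j$ is at most $\alpha_{j-1}$. They therefore form an aperiodic renewal process with finite mean spacing.

By the Markov property, we can represent $y^0$ on $[di,d(i+1))$ as a function of $(M_{di},M_{d(i+1)},v_i)$. The $v_i$ are independent uniform variables, independent of the marks and of $(M_{dj})_j$. A *cycle* is the string of pairs $(M_{di},v_i)$ from one mark up to, but excluding, the next. The cycles that follow a mark are i.i.d. and independent of those before it.

Let $\mathcal G_i$ be generated by the complete cycles that start at or before $i$, together with their positions. Whether $i$ is marked is then $\mathcal G_{i-1}$-measurable. The renewal theorem gives $E_iF(y^0)\to EF(y^0)$ as $i\to-\infty$.

If $i$ is not marked, set $y^{(i)}=y^0$ and $\lambda_i=0$. If it is, start an independent sequence of cycles at $i$. Let $i+\tau_i$ be the first later integer that is marked in both sequences. Build $y^{(i)}$ from the new cycles on $[i,i+\tau_i)$ and the original cycles elsewhere. Then (a) holds with $\lambda_i=d(\tau_i+1)$.

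By the strong Markov property at the common mark, the spliced sequence has the same law given $\mathcal G_i$ as the new sequence. Hence $E_iF(y^{(i)})=E_{i-1}F(y^0)$, which proves (b).

For (c), take two independent stationary copies of the marks. Their common marks form a stationary renewal process with intensity $\bar p^2$ and mixing coefficients at most $2\alpha_{j-1}$. Its spacing $\tau$ has the law of $\tau_0$ given a mark at zero. Let $\tau^*$ be the first positive common mark. Inspecting the integers $j,2j,\dots,j^2$ in turn gives
$$P(\tau^*>j^2)\le(1-\bar p^2)^j+2\alpha_{j-1}/\bar p^2.$$
Since $\ell((j+1)^2)-\ell(j^2)\le C/(j\log j)$, condition (2) implies $E\ell(\tau^*)<\infty$. Finally, $P(\tau^*=j)=\bar p^2P(\tau\ge j)$. Thus $E\sum_{j\le\tau}\ell(j)<\infty$, and (c) follows. ∎

From now until the end of Section A.2, we maintain the assumptions of Lemma A.2. We define
$$Q_m=P_*\big(\|U_l(t_l;y^0)\|>r_l/2\text{ for some }m\le l\le L\big).$$

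**Lemma A.3.** *There is a constant $K_0$ such that:*

*(a) $E\|U_l(t;y^0)\|^2\le CK^22^l$ for all $t$, $l\ge1$, and $K\ge K_0$.*

*(b) $\sup_{L,\,K\ge K_0}EQ_m\to0$ as $m\to\infty$.*

*(c) $\sup_LEQ_0\to0$ as $K\to\infty$, and $\sup_LEQ_0\le1/20$ for $K\ge K_0$.*

*(d) $P(Q_0\le1/10)\to1$ for every fixed $K\ge K_0$.*

**Proof.** Fix the descent $(t_l)$, and put $i_0=\lfloor t_0/d\rfloor$. For $l\ge1$, $U_l(t_l)$ has norm at most $4r_l$ and depends on the path within distance $2^{l+1}$ of $t_0$. We bound the effect of replacing $y^0$ by $y^{(i)}$.

If $|i-i_0|\le2^{l+3}$, we use Lemma A.1(c). If $|i-i_0|>2^{l+3}$, there is no effect unless $2\lambda_i\ge|i-i_0|$. In that case $\log(l+2)\le C\ell(\lambda_i)$, so the squared effect is at most $CK^22^l\ell(\lambda_i)$.

The ratio $w_K/K$ decreases to zero as $K\to\infty$. Let $D_i$ be the martingale differences of either $U_l(t_l)$ or its norm. By Lemma A.2(b) and Jensen's inequality, for $K\ge K_1\ge1$,
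$$\sum_i\big(\|D_i\|^2+E_{i-1}\|D_i\|^2\big)\le K^22^l\,\Xi_l,$$
where
$$\Xi_l=\frac{C}{2^l}\sum_{|i-i_0|\le2^{l+3}}(E_i+E_{i-1})\frac{w_{K_1}(\lambda_i)^2}{K_1^2}+C\sum_{|i-i_0|>2^{l+3}}(E_i+E_{i-1})\big[\ell(\lambda_i)\mathbf 1\{2\lambda_i\ge|i-i_0|\}\big].$$
The law of the sequence $(\Xi_l)$ does not depend on the descent.

By the ergodic theorem, the first term converges almost surely to a fixed multiple of $Ew_{K_1}(\lambda_0)^2/K_1^2$. By Lemma A.2(c) and dominated convergence, we can choose $K_1$ so that this limit is below $1/64$. The second term decreases in $l$. Its mean is at most $CE[\lambda_0\ell(\lambda_0)\mathbf 1\{\lambda_0>2^{l+2}\}]$, which tends to zero. Therefore,
$$\sup_lE\Xi_l<\infty\qquad\text{and}\qquad\limsup_l\Xi_l<1/64\quad\text{a.s.}$$
Lemma A.1(d) and orthogonality of the $D_i$ now give (a).

For (b), we apply a scalar inequality to the norm, as in Yurinskii (1974). Bercu and Touati (2008, Theorem 2.1) show that real, square integrable martingale differences satisfy
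$$P\Big(\Big|\sum_iD_i\Big|>x,\ \sum_i(D_i^2+E_{i-1}D_i^2)\le v\Big)\le2e^{-x^2/(2v)}.$$
The bound extends from finite to convergent sums by taking limits. By (a), $E\|U_l(t_l)\|\le r_l/4$ for all large $l$, uniformly in $K\ge K_1$. With $x=r_l/4$ and $v=K^22^l/64$, we obtain for large $m$
$$EQ_m\le P\Big(\sup_{l\ge m}\Xi_l>1/64\Big)+\sum_{l\ge m}\frac2{(l+2)^2}.$$
This proves (b).

For fixed $m$ and large $K$, we have $\|U_l\|\le2^{l+1}\sqrt K\le r_l/2$ for $1\le l<m$. Moreover, $P(\|U_0(t)\|>r_0/2)\le4E(y_0^0)^2/K$. Together with (b), this proves the limit in (c). We choose $K_0\ge K_1$ accordingly.

For (d), let $\chi(t)$ be the $P_*$-probability, given $t_m=t$, that $\|U_l(t_l;y^0)\|>r_l/2$ for some $l<m$. This process is bounded, stationary, and ergodic, with mean at most $1/20$. We have $Q_0\le Q_m+E_*\chi(t_m)$. By (A.1) and the ergodic theorem, the last term converges in probability to $E\chi(0)$. Hence
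$$\limsup_LP(Q_0>1/10)\le40\sup_LEQ_m.$$
Let $m\to\infty$. ∎

**Lemma A.4.** *If a sequence of random paths $y'$ satisfies $\int_0^{N+L}\|Z(t;y')-Z(t;y^0)\|dt=O_p(\sqrt N)$, then*
$$P_*\big(\mathcal C_m(y^0,y')\big)\le Q_m+o_p(1),$$
*uniformly in $m$ and $K\geq1$. In particular, $Q(y')\le Q_0+o_p(1)$.*

**Proof.** Outside the event that defines $Q_m$, the event $\mathcal C_m(y^0,y')$ requires $2^lE_*[e(t_0)\mid t_l]>r_l/2$ for some $l$, by Lemma A.1(a). The conditional expectations form a martingale as $l$ decreases. By Doob's inequality, this has $P_*$-probability at most
$$2E_*e(t_0)\max_{l\le L}\frac{2^l}{r_l}=O_p(N^{-1/2})\,o(\sqrt N).\qquad∎$$

### A.2 The limit theorems

**Proof of Theorem 3.1.** In Steps 1–3, $K\ge K_0$ is fixed and constants may depend on it.

*Step 1: a CLT for $\Psi(y^0)$.* Put $\Delta_i=\Psi(y^0)-\Psi(y^{(i)})$. Lemmas A.1 and A.2 give
$$\Psi(y^0)=\sum_i(E_i-E_{i-1})\Delta_i,\qquad\|\Delta_i\|^2\le C\min\{\lambda_i\ell(\lambda_i),N\ell(N)\}.$$
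Let $\mathcal I=\{i:1\le i\le N/d\}$. Only $O(L)$ indices above $\mathcal I$ contribute. An index $i\le0$ contributes only if $\lambda_i\ge|i|$. Hence
$$\sum_{i\notin\mathcal I}E\|\Delta_i\|^2\le CL+CE\big[\lambda_0\min\{\lambda_0\ell(\lambda_0),N\ell(N)\}\big]=o(N).$$
The last step is dominated convergence, since the integrand divided by $N$ is at most $\lambda_0\ell(\lambda_0)$.

For $A\ge2$ and $m\ge1$, define the stationary sequence
$$\bar\Delta_i=\mathbf 1\{\lambda_i\le A\}\,2^{-m}\int_{\mathbb R}\big(U_m(t;y^0)-U_m(t;y^{(i)})\big)dt.$$
On $\{\lambda_i\le A\}$, Lemma A.1(c) bounds both $\Delta_i$ and $\bar\Delta_i$ by a constant $C_A$ that does not depend on $m$. If $m$ is large, the same lemma shows that $\mathcal C_m(y^0,y^{(i)})$ is then contained in the event that defines $Q_m$. Furthermore, for each $t$, at most $C_A$ indices with $\lambda_i\le A$ alter $Z(t)$. Lemma A.1(b), with $e$ truncated, therefore yields
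$$\sum_i\mathbf 1\{\lambda_i\le A\}\,\big\|\Delta_i-\Psi^m(y^0)+\Psi^m(y^{(i)})\big\|\le C_ANQ_m.$$
By (A.1), replacing $p_m$ by $2^{-m}$ changes the sum over $\mathcal I$ by $o(N)$.

Put $\bar D_i=(E_i-E_{i-1})\bar\Delta_i$. The operators $E_i-E_{i-1}$ are mutually orthogonal projections, so
$$\limsup_L\frac1NE\Big\|\Psi(y^0)-\sum_{i\in\mathcal I}\bar D_i\Big\|^2\le CE\big[\lambda_0\ell(\lambda_0)\mathbf 1\{\lambda_0>A\}\big]+C_A\sup_LEQ_m.$$
We make the right side arbitrarily small by choosing first $A$ and then $m$.

The $\bar D_i$ are bounded, stationary, ergodic martingale differences. Their normalized sum converges to a mean zero Gaussian element of $\mathbb H$. Indeed, finite-dimensional convergence is the classical martingale CLT, and tightness follows by applying orthogonality to the tail of a basis expansion. The laws of $N^{-1/2}\Psi(y^0)$ are thus Cauchy in the Prokhorov metric. Their limit is a weak limit of mean zero Gaussian laws, so it is the law of a mean zero Gaussian element $\mathcal W$.

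*Step 2: linearization.* For $h\in\mathbb H$, set
$$\Gamma_L(h)=N^{-1/2}\big[\Psi(y^0+h/\sqrt N)-\Psi(y^0)\big].$$
Define $\Gamma_L^m$ in the same way from $\Psi^m$. By Lemmas A.1(b) and A.4,
$$\limsup_LE\|\Gamma_L(h)-\Gamma^m_L(h)\|\le2\|h\|\sup_LEQ_m.\tag{A.2}$$

The map $\vartheta\mapsto U_m(t;y^0+\vartheta)$ has a derivative that is bounded and Lipschitz, with nonrandom constants. Its derivative $\dot U_m(t)$ at zero is stationary and ergodic under integer shifts. By (A.1) and the ergodic theorem,
$$\Gamma_L^m(h)\overset p\longrightarrow\mathcal J_mh\equiv2^{-m}\int_0^1E[\dot U_m(t)h]\,dt,$$
where $\mathcal J_0$ is the identity.

From (A.2), $\|\mathcal J_m-\mathcal J_{m'}\|\le2\sup_LEQ_m+2\sup_LEQ_{m'}$. By Lemma A.3, $\mathcal J_m$ converges in operator norm to some $\mathcal J$ with $\|\mathcal J-\mathcal J_0\|\le1/10$, and $\Gamma_L(h)\overset p\longrightarrow\mathcal Jh$. The maps $\Gamma_L$ are 1-Lipschitz, so the convergence is uniform on compact sets. Hence $\Gamma_L(h_L)-\mathcal Jh_L\overset p\longrightarrow0$ for every tight random sequence $h_L$.

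*Step 3: the estimator.* Assumption (I) and the Cauchy–Schwarz inequality give
$$\int_0^{N+L}\|Z(t;\hat y-\theta)-Z(t;y^0)\|dt=o_p(\sqrt N).\tag{A.3}$$
With Step 1 and Lemma A.1(a), this proves the first limit in (a).

Next, $\Psi^0(y+\vartheta)=\Psi^0(y)+N\vartheta$. Lemma A.1(b) with $m=0$ therefore shows that
$$\|\Psi(\hat y-\vartheta)-\Psi(\hat y-\vartheta')\|\ge\frac N2\|\vartheta-\vartheta'\|\qquad\text{if }Q(\hat y-\vartheta)\vee Q(\hat y-\vartheta')\le\frac18.\tag{A.4}$$

Let $h_L=\mathcal J^{-1}\Psi(y^0)/\sqrt N$. Choose $\tilde\theta$ in the countable dense set within distance $1/N$ of $\theta+h_L/\sqrt N$. By (A.3) and Lemmas A.3(d) and A.4, $\tilde\theta\in\Theta$ with probability tending to one. By Step 2,
$$\Psi(\hat y-\tilde\theta)=\Psi(y^0)-\sqrt N\mathcal Jh_L+o_p(\sqrt N)=o_p(\sqrt N).$$
The definition of $\hat\theta$ then gives $\Psi(\hat y-\hat\theta)=o_p(\sqrt N)$. By (A.4), $\sqrt N(\hat\theta-\tilde\theta)\overset p\longrightarrow0$. This completes the proof of (a).

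*Step 4: part (b).* Choose $\tilde\theta$ in the dense set within distance $1/N$ of $\theta$. By Lemmas A.3(c) and A.4, $\tilde\theta\in\Theta$ with probability tending to one. Lemma A.3(a), the inequality $\|\psi_L(x)\|\le\|x\|$, and (A.3) give $\Psi(\hat y-\tilde\theta)=O_p(K_T\sqrt N)$. The same bound holds at $\hat\theta$, and the result follows from (A.4). ∎

**Proof of Theorem 4.1.** The variables $2^{-L'/2}\|S_{L'}(j;y^0)\|$ form a stationary sequence. Their common law converges to that of $\|\mathcal W\|$ by Step 1 above. Each depends on a stretch of length $O(\sqrt N)$. Since $\alpha_s\to0$, the variance of their empirical distribution function tends to zero at every point.

By Lemma A.1(a), (A.3), and Theorem 3.1, replacing $y^0$ by $\hat y-\hat\theta$ changes these variables on average by at most
$$C\,2^{L'/2}N^{-1}\int_0^{N+L}\|Z(t;\hat y-\hat\theta)-Z(t;y^0)\|dt=O_p(N^{-1/4}).$$
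The subsampling law thus converges weakly, in probability, to that of $\|\mathcal W\|$. In particular, $\hat c=O_p(1)$. If $\mathcal W$ is not identically zero, the distribution function of $\|\mathcal W\|$ is continuous and strictly increasing on $[0,\infty)$. Then $\hat c$ converges to its $(1-\gamma)$-quantile.

By Lemmas A.3(d) and A.4, $Q(\hat y-\theta)\le1/8$ with probability tending to one. Part (a) now follows from Theorem 3.1. For (b), the test rejects if $Q(\hat y)>1/8$. Otherwise, (A.4) gives $N^{-1/2}\|\Psi(\hat y)\|\ge\sqrt N\|\theta\|/2-O_p(1)$, which diverges. ∎

### A.3 The lower bound

In this subsection, $C$ does not depend on $i$, $c$, or $T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\mathbb R)$. Applied to processes, $\operatorname{TV}$ refers to their laws. The notation $\eta^i+g$ means that $g$ is added to the drift of $\eta^i$.

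**Lemma A.5.** *Fix $i$ and $c>0$. Let $g(t)=\epsilon\cos(2\pi t)\mathbf 1_{[-1,T]}(t)$. Uniformly over $|\epsilon|\le c/\sqrt T$,*
$$\operatorname{TV}(\eta^i+g,\eta^i)\le Cc\,V_i^{-1/2}+o(1).$$

**Proof.** We drop the index $i$. Let $\nu$ be the intensity measure of the episodes. Write $B(f)=\int f\,dB$ and $\mathcal E(f)=\exp(B(f)-\|f\|_2^2/2)$.

Take a measurable $F$ with $|F|\le1$. The Mecke equation for Poisson processes (Last and Penrose, 2018, Theorem 4.1), followed by the Cameron–Martin formula, gives
$$E[F(\eta)\langle H,g\rangle]=\int\langle f,g\rangle EF(\eta+f)\,\nu(df)=E\Big[F(\eta)\int\langle f,g\rangle\mathcal E(f)\,\nu(df)\Big].\tag{A.5}$$
Since $\nu$ is symmetric, the last integral equals $B(\Sigma g)+\mathcal R$, where
$$\Sigma g=\int\langle f,g\rangle f\,\nu(df),\qquad\mathcal R=\int\langle f,g\rangle\Big(\frac{\mathcal E(f)-\mathcal E(-f)}2-B(f)\Big)\nu(df).$$

We first compute $\Sigma g$. An episode contained in $[-1,T]$ has $\langle f,g\rangle=\pm\epsilon\kappa_l2^{(l-1)/2}\cos2\pi u$. So if $t\in[-1,T]$ is more than $2^{\max\Lambda}$ away from both endpoints,
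$$\Sigma g(t)=\epsilon\sum_{l\in\Lambda}\omega_l\kappa_l^22^{-l}\int_{t-2^l}^t\cos(2\pi u)\cos(2\pi(t-u))du=Vg(t).$$
The difference $\Sigma g-Vg$ is $O(\epsilon)$ on two intervals of fixed length and vanishes elsewhere. Consequently,
$$\|\Sigma g-Vg\|_2=o(1)\qquad\text{and}\qquad E\langle H,g\rangle^2=\langle g,\Sigma g\rangle\le c^2V+o(1).$$

We next bound $\mathcal R$. From $E[\mathcal E(f)\mathcal E(f')]=e^{\langle f,f'\rangle}$ and $E[\mathcal E(f)B(f')]=\langle f,f'\rangle$, we obtain
$$E\mathcal R^2=\iint\langle f,g\rangle\langle f',g\rangle\big(\sinh\langle f,f'\rangle-\langle f,f'\rangle\big)\nu(df)\nu(df').$$
For episodes $f$ and $f'$ of levels $l\le l'$,
$$|\langle f,g\rangle|\le|\epsilon|\kappa_l2^{l/2},\qquad|\langle f,f'\rangle|\le\kappa_{l'}^2\min\{1,2^{1+(l-l')/2}\}.$$
Only pairs in which $f$ meets both $[-1,T]$ and the support of $f'$ contribute. For large $T$, these have measure at most $4T\omega_l\omega_{l'}2^{-l}$. Using $|\sinh x-x|\le|x|^3e^{|x|}$ and (5),
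$$E\mathcal R^2\le Cc^2\sum_{l\le l'}\omega_l\omega_{l'}\kappa_{l'}^8e^{\kappa_{l'}^2}2^{l-l'}\le Cc^2\sum_{l'\ge2}\frac{(\log l')^4}{(l')^{3/2}}\le Cc^2.$$

Inserting these bounds in (A.5) gives, uniformly in $F$,
$$V\,|E[F(\eta)B(g)]|\le c\sqrt V+Cc+o(1).$$
By the Cameron–Martin formula, $\frac d{ds}EF(\eta+sg)=E[F(\eta+sg)B(g)]$. Apply the last bound to $F(\cdot+sg)$ and integrate over $s\in[0,1]$. ∎

The diffusion $\xi$ is the latitude of Brownian motion on the nine-dimensional sphere. Its stationary density is proportional to $\cos^8x$. The heat kernel of the sphere is bounded below at each positive time. Hence the transition law of $\xi$ dominates a multiple of its stationary law, and $\xi$ is exponentially mixing.

**Lemma A.6.** *Let $\phi$ be a nonrandom $C^1$ function on $[0,T]$ with $|\phi|\le\delta\le1/4$. Then, on $[0,T]$,*
$$\operatorname{TV}(\xi+\phi,\xi)\le C\Big[\delta+T\delta^3+\Big(\int_0^T(\phi_t^2+\dot\phi_t^2)dt\Big)^{1/2}\Big].$$

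**Proof.** Since $E\cos^{-8}\xi_0<\infty$, Itô's formula and the Burkholder–Davis–Gundy inequality give $E\sup_{t\in[0,1]}\cos^{-3}\xi_t<\infty$. The stopping time $\zeta=\inf\{t\geq0:\cos\xi_t\le2\delta\}$ thus satisfies $P(\zeta\le T)\le CT\delta^3$.

Before $\zeta$, the process $\xi+\phi$ solves the equation for $\xi$ with $B^0$ replaced by $\tilde B=B^0+\int z_tdt$, where
$$z_t=\big(\dot\phi_t+4\tan(\xi_t+\phi_t)-4\tan\xi_t\big)\mathbf 1\{t<\zeta\}.$$
This drift is bounded, and $|z_t|\le|\dot\phi_t|+16|\phi_t|\cos^{-2}\xi_t$. By Girsanov's theorem, $\tilde B$ is a Brownian motion under a measure $\tilde P$ that preserves the law of $\xi_0$. Pinsker's inequality gives
$$\operatorname{TV}(P,\tilde P)^2\le CE\int_0^Tz_t^2dt\le C\int_0^T(\phi_t^2+\dot\phi_t^2)dt.$$

Let $\tilde\xi$ be the strong solution driven by $\tilde B$ and started at $\xi_0+\phi_0\mathbf 1\{\zeta>0\}$. It equals $\xi+\phi$ on $[0,T]$ if $\zeta>T$. Its initial law is within $C\delta$ of the stationary law, whose density is Lipschitz. Under $\tilde P$, its path law is therefore within $C\delta$ of that of $\xi$. The three errors add up to the stated bound. ∎

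**Proof of Theorem 5.1.** We first verify Assumption (M). Let $M_t$ consist of $\xi_t$, the increments of all $B^i$, $i\ge1$, on $[t-1,t]$, and the episodes whose supports meet $[t-1,t]$, with time measured relative to $t$. By (5), there are finitely many such episodes. This is a stationary Markov process on a standard Borel space, and it determines $\rho_{sc,t}$.

For $s\ge2$, an episode can appear in the state both at or before time $0$ and at or after time $s$ only if it covers $0$ and has $2^{l+1}\ge s$. The number of shared episodes is Poisson with mean at most
$$\sum_{l:\,2^{l+1}\ge s}\omega_l\le a_s.$$
Conditionally on there being none, the past and future of the components other than $\xi$ are independent. With the properties of $\xi$ noted above, this gives $\alpha_s\le C(a_s+e^{-s/C})=O(a_s)$ and the minorization with $d=2$. Assumption (C) is immediate.

(a) The law of the prices given $\rho$ does not depend on $\epsilon$, and $\epsilon$ enters $\log\rho$ additively. It suffices to prove, for every $c$ and uniformly over $|\epsilon|\le c/\sqrt T$, that
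$$\operatorname{TV}\big(\Upsilon+\epsilon\cos(2\pi\cdot),\Upsilon\big)\to0\quad\text{on }[0,T].$$

Fix $i$. Let $\Upsilon'$ be defined as $\Upsilon$, with $G^i_t$ replaced by $G^i_t+i2^i\epsilon\cos2\pi t$. Since
$$\int_0^1(2\cos2\pi s-2)\cos(2\pi(t-s))ds=\cos2\pi t,$$
this replacement results from adding $i2^i\epsilon\cos2\pi t$ to the drift of $\eta^i$ on $[-1,T]$. By Lemma A.5 and the choice of $V_i$,
$$\operatorname{TV}(\Upsilon',\Upsilon)\le Cc\,i2^iV_i^{-1/2}+o(1)\le Cc/i+o(1).$$

Next, $\Upsilon_t+\epsilon\cos2\pi t=\Upsilon'_t+\phi_t$, where
$$\phi_t=\epsilon\cos(2\pi t)\int_0^1\Big[1-\cos\big(G_t^i/i+s2^i\epsilon\cos2\pi t\big)\Big]ds.$$
The kernel that defines $G^i$ vanishes at both ends, and so does its derivative. Hence $G^i$ is continuously differentiable. Moreover, $E(H_t^i)^2\le\sum_l\omega_l\kappa_l^22^{-l}\le C$, so $E(G^i_t)^2+E(\dot G^i_t)^2\le C$. We have $|\phi|\le2|\epsilon|$ and
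$$|\phi_t|+|\dot\phi_t|\le C|\epsilon|\big(|G_t^i|/i+|\dot G_t^i|/i+2^i|\epsilon|\big).$$
Therefore $E\int_0^T(\phi_t^2+\dot\phi_t^2)dt\le Cc^2/i^2+o(1)$.

Now condition on $(G^j)_{j\ge1}$, which is independent of $\xi$, and apply Lemma A.6 with $\delta=2c/\sqrt T$. This gives $\operatorname{TV}(\Upsilon'+\phi,\Upsilon')\le Cc/i+o(1)$. Add the two bounds, let $T\to\infty$, and then let $i\to\infty$.

(b) By (a) and a diagonal argument, $\operatorname{TV}(P_0^T,P^T_{c_T/\sqrt T})\to0$ for some $c_T\to\infty$.

(c) Fix an integer $c$. Put $u_T(\epsilon)=P_\epsilon^T(\sqrt T|\hat\epsilon_T-\epsilon|\le c)$ for $|\epsilon|\le1/4$, and $u_T(\epsilon)=0$ otherwise. The events corresponding to the parameters $\epsilon+3jc/\sqrt T$, $j=1,\dots,J$, are disjoint. For fixed $J$, part (a) thus gives
$$\sum_{j=1}^Ju_T\big(\epsilon+3jc/\sqrt T\big)\le1+o(1),$$
uniformly in $\epsilon$. Integrating over $[-1,1]$ yields $\limsup_T\int u_T\le2/J$. Since $J$ is arbitrary, $\int u_T\to0$. By Fatou's lemma, $\liminf_Tu_T=0$ almost everywhere. Taking the union of the exceptional sets over integers $c$ completes the proof. ∎
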